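# Imaginary Zeroth-Order Optimization without Convexity: The Exact Rate for Every Analytic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates in noisy zeroth-order optimization usually rest on strong convexity, and flat minima are regarded as the hard case. We show that, for a fixed objective, analyticity can replace strong convexity and flatness helps. Let $f$ be any non-constant real-analytic function whose global minimizers are interior. They may be degenerate and non-isolated. Let $m\ge2$ be the largest order to which $f-\min f$ vanishes at one of them. A single algorithm, which does not know $m$, reaches an expected error $O(K^{-m/2})$ from $K$ noisy evaluations of the imaginary part of $f$. This is optimal for almost every small translate of every such $f$, even among algorithms that know $f$ up to the translation. With real queries, the optimal error is $K^{-m/2}(\log K)^{m(m-1)}$ and the optimal bandit regret is $K^{2/(m+2)}(\log K)^{m(m-2)/(m+2)}$, which is below $\sqrt K$ whenever $m>2$. A Denjoy–Carleman class admits errors faster than $K^{-1/2}$ if and only if it is quasianalytic. The constants in these rates depend on $f$, as they must.

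***Keywords***: zeroth-order optimization, complex-step derivative, global optimization, deflation, continuum-armed bandits.

***AMS Subject Classification (2020)***: 90C56, 90C26, 62L20, 65D25, 26E10.

## 1 Introduction

"*Conserving confluence curbs ill-condition.*" (W. Kahan, title of [Kah72])

Evaluating an analytic function off the real axis gives access to its derivatives without finite differences. Jongeneel [Jon21], building on [JYK21], studied optimization with a noisy oracle of this kind. After $K$ calls, his algorithms have error $\widetilde O(K^{-2/3})$ for strongly convex objectives and $\widetilde O(K^{-1})$ for strongly convex quadratics. Without convexity they reduce the squared gradient norm to $\widetilde O(K^{-1/3})$. That work suggests that convexity and strong convexity are closely related for analytic functions. It also asks whether complex queries are needed, and what happens for functions that are merely smooth. We address these three points by determining the rate of each analytic function, convex or not.

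We consider the problem
$$\underset{x\in\mathcal K}{\text{minimize}}\quad f(x),$$
where $\mathcal K$ is a non-empty compact subset of a connected open set $\mathcal D\subseteq\mathbb R^n$. The optimal value is $f^\star$ and the set of global minimizers is $\mathcal X^\star$.

**Assumption 1.1** (Analyticity). *The function $f:\mathcal D\to\mathbb R$ is non-constant and extends holomorphically to $\Omega=\mathcal D+i(-\bar\delta,\bar\delta)^n$.*

**Assumption 1.2** (Noisy complex oracle). *Call $k$ specifies $z_k\in\Omega$ and returns, as requested, $\Re f(z_k)+\xi_k$ or $\Im f(z_k)+\xi_k$. Conditionally on everything that precedes this answer, $\xi_k$ has mean zero and second moment at most $\sigma_\xi$.*

Except in Theorem 4.3, the constraint serves only to bound the search.

**Assumption 1.3** (Interior minimizers). $\mathcal X^\star\subset\operatorname{int}\mathcal K$.

An algorithm knows $\mathcal K$, $\Omega$ and its budget $K$, and returns $\hat x_K\in\mathcal K$. It is ***real*** if all its queries $x_1,\dots,x_K$ lie in $\mathcal K$. The optimization error and, for real algorithms, the regret are
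$$\mathrm{err}_K(f)=\mathbb E[f(\hat x_K)-f^\star],\qquad \mathrm{reg}_K(f)=\sum_{k=1}^K\mathbb E[f(x_k)-f^\star].$$
All lower bounds use independent $\mathcal N(0,\sigma_\xi)$ noise with $\sigma_\xi>0$ and cover adaptive randomized algorithms.

Our rates depend on one integer. The compact sets
$$Z_l=\{x\in\mathcal X^\star:\partial^\alpha f(x)=0\text{ for }1\le|\alpha|<l\}$$
decrease with $l$, and their intersection is empty by the identity theorem. Hence the ***order***
$$m=m(f)=\max\{l:Z_l\neq\emptyset\}$$
is finite. Under Assumption 1.3 it is even and at least $2$.

### 1.1 Related work

For strongly convex objectives of smoothness $\beta$, the minimax error is of order $K^{-(\beta-1)/\beta}$ [PT90], and the dependence on $n$ is now known as well [ACPT24, Zha+26]. Infinitely smooth convex objectives are treated in [BP16] and quadratics with a singular Hessian in [Yu+23]. Local minimax theory [CDLZ16, WBS18] demands guarantees that are uniform near a given function, and there flat minima give slower rates. For continuum-armed bandits, the benchmark regret at a non-degenerate optimum is $\sqrt K$ up to logarithms [AOS07, Cop09, BR12].

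We fix the objective and let $K$ grow, as in asymptotic bandit theory [LR85] and universal learning [Bou+21]. The closest statistical precedent is due to Heinrich and Kahn [HK15]. They estimate every finite mixture at the parametric rate, although the minimax rate is much slower. Like them, we select the first model that fits within a shrinking tolerance. Their models are indexed by the number of components, whereas here a countable list of models must first be found.

That list comes from deflation, which regularizes a singular equation by adjoining derivatives [Kah72, LVZ06, DLZ11, HW13]. Zeng [Zen21] computes semiregular non-isolated zeros to the accuracy of the data, given the Jacobian rank and a nearby starting point. Our Lemma 4.1 is a variant of the desingularization argument of Wilkie [Wil96, Section 5], and we claim no novelty for its mechanism.

**Contribution.** We establish the following rates. In each row, one algorithm serves all $f$ satisfying Assumptions 1.1 and 1.3. For real queries we take $\mathcal K$ to be a cube.

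| Queries | Criterion | Rate | Theorems |
|---|---|---|---|
| complex | error | $K^{-m/2}$ | 4.4, 4.5 |
| real | error | $K^{-m/2}(\log K)^{m(m-1)}$ | 5.1, 5.4 |
| real | regret | $K^{2/(m+2)}(\log K)^{m(m-2)/(m+2)}$ | 4.4, 5.1, 5.4 |

The powers of $K$ are optimal for almost every small translate of *each* $f$. The powers of $\log K$ are optimal over the functions of order $m$. We also obtain the rate $1/K$ under arbitrary compact subanalytic constraints (Theorem 4.3) and an explicit leading constant for $m=2$ (Theorem 4.8). Theorem 6.1 identifies the smoothness classes in which fast rates survive.

These results count oracle calls. Their constants, and the budget from which the rates set in, depend on $f$ and can be very large. Remark 4.6 gives the guarantee that holds uniformly.

**Structure.** Section 2 illustrates the idea and Section 3 constructs the estimator. Section 4 treats complex queries and Section 5 treats real queries. Section 6 goes beyond analytic functions. Two probabilistic lemmas are in the appendix.

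**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the induced operator norm. The unit ball is $\mathbb B^n$ and $\Pi_B$ is the projection onto a closed convex set $B$. For $g$ smooth near $\mathcal K$, set $\|g\|_{C^r}=\max_{|\alpha|\le r}\max_{\mathcal K}|\partial^\alpha g|$. The number $[y]_K$ is $y$ clipped to $[-\sqrt K,\sqrt K]$. Positive constants $c,C$ may change between lines. They never depend on $K$, and they may depend on $f$ unless stated otherwise. An event is ***overwhelming*** if its complement has probability $O(e^{-c\log^2K})$. Since $f$ is bounded on $\mathcal K$, such complements do not affect any polynomial rate.

## 2 Degeneracy in zeroth-order optimization

Suppose that we have a model $g$ whose derivatives are within $O(\epsilon)$ of those of $f$. Minimizing $g$ can be a poor use of it.

**Example 2.1** (A flat minimum). Let $f(x)=(x-\theta)^4$. The minimizer of the model $f(x)+\epsilon x$ is at distance $(\epsilon/4)^{1/3}$ from $\theta$. For $\epsilon=K^{-1/2}$, its error is of order $K^{-2/3}$. However, $\theta$ is a simple zero of $f'''$. For any model of accuracy $\epsilon$, solving $g'''=0$ locates $\theta$ within $O(\epsilon)$ and gives the error $O(K^{-2})$.

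**Example 2.2** (A singular set of minima). The minimizers of $f(x,y)=((x^2+y^2)^2-x^2+y^2)^2$ form a figure eight. The function vanishes to order $4$ at the crossing and to order $2$ elsewhere on the curve. Thus $m=4$, and the algorithm below converges to the crossing.

In general we need a model that is accurate in all derivatives at once, a regular equation for one of the flattest minimizers, and a rule that finds this equation from the model.

## 3 Imaginary function estimation

Fix a compact connected set $\mathcal K'$ with $\mathcal K\subseteq\mathcal K'\subset\mathcal D$. Fix $\delta\in(0,\bar\delta)$ with $\mathcal K'+[-\delta,\delta]^n\subset\mathcal D$. In the manner of Lyness and Moler [LM67], we sample on circles. Their radius $\delta$ does not shrink with $K$.

**Lemma 3.1** (Reproduction from the imaginary part). *There are a random variable $u$, a point $z(u)$ in a fixed compact subset of $\Omega$, and a real kernel $W(x,u)$ with the following properties. The kernel is smooth in $x$ and vanishes for $x$ outside a fixed cube $U$. Each $x$-derivative is bounded uniformly in $(x,u)$. For every $f$ satisfying Assumption 1.1, the function*
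$$f_\circ(x)=\mathbb E[W(x,u)\,\Im f(z(u))]$$
*differs from $f$ by a constant near $\mathcal K$.*

*Proof.* For $a\in\mathcal K'$, the series $f(a+\delta w)=\sum_\alpha c_\alpha w^\alpha$ has real coefficients and converges absolutely on the closed unit polydisc. Let $\vartheta$ be uniform on $[0,2\pi)^n$ and define $e^{i\vartheta}$ coordinatewise. Then $\Im f(a+\delta e^{i\vartheta})=\sum_\alpha c_\alpha\sin\langle\alpha,\vartheta\rangle$. Orthogonality of these sines gives, for real $w$ with $\|w\|_\infty\le1/2$,
$$f(a+\delta w)-f(a)=2\,\mathbb E\Big[\Im\Big(\prod_{j=1}^n\frac1{1-w_je^{i\vartheta_j}}\Big)\,\Im f(a+\delta e^{i\vartheta})\Big].\tag{3.1}$$

Cover $\mathcal K'$ by finitely many cubes $U_l=a_l+(-\delta/4,\delta/4)^n$ with $a_l\in\mathcal K'$. Choose $\chi_l\in C_c^\infty(U_l)$ summing to one near $\mathcal K'$. There,
$$f(x)-f(a_1)=\sum_l\chi_l(x)\big[(f(x)-f(a_l))+(f(a_l)-f(a_1))\big].$$
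The first difference is represented by (3.1). By connectedness, the second is a sum of differences between centres of intersecting cubes, and (3.1) represents each of these. Take $u=(l,\vartheta)$ with $l$ uniform, set $z(u)=a_l+\delta e^{i\vartheta}$, and collect terms. ∎

Draw independent copies $u_1,\dots,u_K$, observe $y_k=\Im f(z(u_k))+\xi_k$, and define
$$\hat f_K(x)=\frac1K\sum_{k=1}^KW(x,u_k)\,[y_k]_K.\tag{3.2}$$
Clipping at $\sqrt K$ to handle heavy tails is also used in [Yu+23].

**Proposition 3.2** (Approximation quality of all derivatives). *Let $V=\sigma_\xi+\sup_u|\Im f(z(u))|^2$. For every $r$ there is $C_r$, independent of $f$, such that*
$$\mathbb E\exp\big(\sqrt K\,\|\hat f_K-f_\circ\|_{C^r}/C_r\big)\le2e^{2V}.$$

*Proof.* The function $h=\hat f_K-f_\circ$ is smooth and supported in $U$. Integrating once in each coordinate gives
$$\|h\|_{C^r}\le\sum_{|\alpha|\le r+n}\int_U|\partial^\alpha h(x)|\,\mathrm dx.$$
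The right side is a constant times an average over $(\alpha,x)$. Lemma A.1 applies to each $\partial^\alpha h(x)$ after division by $\max_{|\alpha|\le r+n}\sup|\partial_x^\alpha W|$. Jensen's inequality concludes the proof. ∎

## 4 Analytic imaginary zeroth-order optimization

### 4.1 Hidden regularity

A ***differential polynomial*** $p$ is a polynomial with rational coefficients in $x_1,\dots,x_n$ and in finitely many partial derivatives, of order at least one, of an unspecified function. Substituting a smooth function $g$ gives a function $p[g]$. There are countably many differential polynomials. The functions $p[f]$ form a ring $\mathcal A$ that is closed under differentiation.

**Lemma 4.1** (Deflation). *Let $f$ be analytic near $x_0$. Every neighbourhood of $x_0$ contains a connected smooth manifold $\mathsf M\ni x_0$ such that:*

1. *every $h\in\mathcal A$ with $h(x_0)=0$ vanishes on $\mathsf M$;*
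2. *for some $x'\in\mathsf M$ and some $n$-tuple $P$ of differential polynomials, $P[f](x')=0$ and the Jacobian $DP[f](x')$ is invertible.*

*Proof.* Let $\mathcal I=\{h\in\mathcal A:h(x_0)=0\}$. Choose $h_1,\dots,h_s\in\mathcal I$ whose gradients at $x_0$ form a basis of the real span of $\{\nabla h(x_0):h\in\mathcal I\}$. After relabelling coordinates,
$$J=\det\frac{\partial(h_1,\dots,h_s)}{\partial(x_1,\dots,x_s)}$$
is non-zero at $x_0$, with $J=1$ if $s=0$. By the implicit function theorem, the common zeros of $h_1,\dots,h_s$ near $x_0$ form an analytic graph $\mathsf M=\{\psi(t)\}$ on which $J\ne0$. Here $t=(x_{s+1},\dots,x_n)$ ranges over a small open box, and $\psi(t_0)=x_0$. If $s=n$, then $\mathsf M=\{x_0\}$ and we are done.

For $b>s$ and $h\in\mathcal A$, define
$$X_bh=\det\frac{\partial(h_1,\dots,h_s,h)}{\partial(x_1,\dots,x_s,x_b)}\in\mathcal A.$$
If $h\in\mathcal I$, the last row is a combination of the others at $x_0$, so $X_bh\in\mathcal I$. Implicit differentiation and the Schur complement formula give
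$$\partial_{t_b}(h\circ\psi)=(X_bh/J)\circ\psi.$$
Suppose that all functions $h\circ\psi$ with $h\in\mathcal I$ vanish to order at least $k$ at $t_0$. By this identity, so do their first derivatives. Hence they vanish to order at least $k+1$. By induction their Taylor series are zero, and the identity theorem gives the first claim.

For the second, take a rational point $q$ in the box and let $x'=\psi(q)$. The system $(h_1,\dots,h_s,x_{s+1}-q_{s+1},\dots,x_n-q_n)$ vanishes at $x'$ and has Jacobian determinant $J(x')\ne0$. ∎

Enumerate all pairs $(P_j,B_j)$ in which $P_j$ is an $n$-tuple of differential polynomials and $B_j\subset\operatorname{int}\mathcal K$ is a closed ball with rational centre and radius. This list does not depend on $f$. For smooth $g$, set
$$\rho_l[g](x)=g(x)-\min_{\mathcal K}g+\sum_{1\le|\alpha|<l}|\partial^\alpha g(x)|,$$
$$d_{l,j}(g)=\min_{B_j}\big(\rho_l[g]+\|P_j[g]\|\big)+\Big(\max_{B_j}\|DP_j[g]-I_n\|-\tfrac12\Big)_+.$$
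Thus $d_{l,j}(f)=0$ certifies that $P_j[f]$ is strongly monotone on $B_j$ and has a zero in $B_j\cap Z_l$. This field takes over the role that the gradient has under strong convexity.

> **Algorithm 1** Selection of a regular equation: (a) with order detection, (b) without.
>
> **Input:** a smooth model $g$ and a tolerance $\eta\in(0,1/4]$.
>
> 1. In version (a), let $\hat m$ be the least $l\ge2$ with $\min_{\mathcal K}\rho_{l+1}[g]>\eta$. In version (b), set $\hat m=2$.
> 2. Let $j$ be the least index with $d_{\hat m,j}(g)\le\eta$.
> 3. Let $\hat x$ be the fixed point of $x\mapsto\Pi_{B_j}(x-P_j[g](x))$ in $B_j$.
> 4. If either search passes the index $1/\eta$, or if $g(\hat x)>\min_{\mathcal K}g+\eta$, return the lexicographically first minimizer of $g$ on $\mathcal K$. Otherwise return $\hat x$.

The map in step 3 is a contraction with factor at most $3/4$. Adding a constant to $g$ changes nothing, so we identify $f_\circ$ with $f$ from now on.

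**Proposition 4.2** (Stable selection). *Under Assumptions 1.1 and 1.3 there are $x^\star\in Z_m$, $r$ and $C$ such that, whenever $C\|g-f\|_{C^r}\le\eta\le1/C$, Algorithm 1(a) finds $\hat m=m$ and returns a point with*
$$\|\hat x-x^\star\|\le C\|g-f\|_{C^r}.\tag{4.1}$$
*For Algorithm 1(b), the bound (4.1) holds with some $x^\star\in\mathcal X^\star\cap\operatorname{int}\mathcal K$, provided only that this set is non-empty and $f$ is analytic near $\mathcal K$.*

*Proof.* Apply Lemma 4.1 at some $x_0\in Z_m$, with $\mathsf M\subset\operatorname{int}\mathcal K$. All derivatives of $f$ of orders $1,\dots,m-1$ vanish on $\mathsf M$. In particular $f$ is constant on $\mathsf M$, so $x'\in Z_m$. Multiply $P$ by a rational matrix close to $DP[f](x')^{-1}$ and take a small rational ball containing $x'$. This gives an index $j$ with $d_{m,j}(f)=0$.

Let $j^\star$ be the least such index and write $(P,B)$ for its pair. Let $x^\star\in B\cap Z_m$ be the zero of $P[f]$. Consider the finitely many functionals
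$$g\mapsto\min_{\mathcal K}\rho_l[g]\quad(l\le m+1),\qquad g\mapsto d_{m,j}(g)\quad(j\le j^\star).$$
They involve derivatives up to some order $r$. When $\|g-f\|_{C^r}\le1$, each differs from its value at $f$ by $O(\|g-f\|_{C^r})$. For $C$ large, those that vanish at $f$ are therefore at most $\eta$ at $g$, and the others exceed $\eta$. Also $1/\eta\ge\max\{m,j^\star\}$. Hence the searches return $m$ and $j^\star$.

The point $x^\star$ is fixed by $x\mapsto\Pi_B(x-P[f](x))$, which is a contraction with factor $1/2$. Therefore
$$\|\hat x-x^\star\|\le\|P[g](\hat x)-P[f](\hat x)\|+\tfrac12\|\hat x-x^\star\|,$$
which gives (4.1). Finally,
$$g(\hat x)-\min_{\mathcal K}g\le f(\hat x)-f^\star+2\|g-f\|_{C^0}=O(\|g-f\|_{C^r}),$$
so step 4 returns $\hat x$ if $C$ is large. For version (b), start at an interior minimizer, replace $m$ by $2$, and omit the first search. ∎

### 4.2 Generic convergence rates

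Set $\eta_K=\min\{1/4,K^{-1/2}\log^2K\}$ for $K\ge2$. By Proposition 3.2 and Markov's inequality, the condition $C\|\hat f_K-f\|_{C^r}\le\eta_K\le1/C$ is overwhelming for any fixed $r$ and $C$.

We begin with constraints. Parametrizing a feasible set can create degenerate minima, but Proposition 4.2 is unaffected by them. The next result covers, in particular, every compact semialgebraic set, with no constraint qualification.

**Theorem 4.3** (Convergence rate of Algorithm 1(b) under constraints). *For every compact subanalytic $\mathcal K\subset\mathcal D$ there is an algorithm, using only imaginary parts, such that $\mathrm{err}_K(f)=O(1/K)$ for every $f$ satisfying Assumption 1.1.*

*Proof.* The uniformization theorem [BM88, Theorem 0.1] states that a closed subanalytic set is the image of a real-analytic manifold of the same dimension under a proper analytic map. For $\mathcal K$ this manifold is compact. Cover it by finitely many relatively compact coordinate cubes, add dummy variables, and translate the cubes apart. We obtain a finite union $Q\subset\mathbb R^n$ of closed cubes and a map $\pi$, analytic near $Q$, with $\pi(Q)=\pi(\operatorname{int}Q)=\mathcal K$.

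The function $f\circ\pi$ has a global minimizer in $\operatorname{int}Q$. Run Algorithm 1(b) on $Q$ with input $(\hat f_K\circ\pi,\eta_K)$, call its output $\hat t$, and return $\pi(\hat t)$. By the chain rule and Proposition 4.2, there is an interior minimizer $t^\star$ such that $\|\hat t-t^\star\|\le C\|\hat f_K-f\|_{C^r}$ on an overwhelming event. Since $t^\star$ is a critical point, $f(\pi(\hat t))-f^\star\le C\|\hat t-t^\star\|^2$. Proposition 3.2 bounds the expectation. ∎

### 4.3 Optimal convergence rates

An algorithm can always be tailored to one function, so a lower bound needs a family. We use only the translates $f_\theta=f(\cdot-\theta)$. For small $\theta$ they satisfy Assumption 1.1 on a common, slightly smaller domain. The formulation follows Le Cam's principle that superefficiency is confined to null sets [LeC53].

**Theorem 4.4** (Bound from below for every function). *Let $f$ satisfy Assumptions 1.1 and 1.3, and let $\mathcal Q$ be compact with $\mathcal K\subseteq\mathcal Q\subset\Omega$. There are $\varepsilon,c>0$ such that all $f_\theta$ with $\|\theta\|\le\varepsilon$ have order $m=m(f)$, and the following hold for almost every such $\theta$, even if the algorithm knows $f$.*

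1. *For any given algorithm with queries in $\mathcal Q$, $\ \limsup_K K^{m/2}\,\mathrm{err}_K(f_\theta)\ge c$.*
2. *For any given real algorithm, $\ \limsup_K K^{-2/(m+2)}\,\mathrm{reg}_K(f_\theta)\ge c$.*

*Proof.* Write $F=f-f^\star$ and $\mathcal K_s=\mathcal K+s\mathbb B^n$. Since $F>0$ on $\partial\mathcal K$, we can choose $\varepsilon$ so that
$$\mathcal Q+2\varepsilon\mathbb B^n\subset\Omega,\qquad\mathcal X^\star+\varepsilon\mathbb B^n\subset\operatorname{int}\mathcal K,\qquad F>0\ \text{ on }\mathcal K_{2\varepsilon}\setminus\mathcal X^\star.$$
Every $f_\theta$ with $\|\theta\|\le\varepsilon$ then has minimum $f^\star$ and order $m$.

Let $\Gamma=\{0,\dots,m\}^n$. The derivatives of $F$ of orders $0,\dots,m$ have no common zero on $\mathcal K_\varepsilon$. By compactness, for $y\in\mathcal K_\varepsilon$ and $0<h\le1$, the degree-$m$ Taylor polynomial of $v\mapsto F(y-hv)$ has a coefficient of modulus at least $ch^m$. The sum of absolute values on $\Gamma$ is a norm on polynomials of degree at most $m$, and the Taylor remainder is $O(h^{m+1})$. Hence, for small $h$,
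$$\sum_{v\in\Gamma}F(y-hv)\ge ch^m\qquad(y\in\mathcal K_\varepsilon).\tag{4.2}$$

For a small fixed $s>0$ and all $y\in\mathcal K_\varepsilon$,
$$0\le F(y-s\nabla F(y))\le F(y)-\tfrac s2\|\nabla F(y)\|^2.$$
Thus $\sqrt F$ is uniformly Lipschitz along segments in $\mathcal K_\varepsilon$. For the endpoints $y$ and $y-hv$ of such a segment, with $v\in\Gamma$,
$$(F(y)-F(y-hv))^2\le Ch^2\,(F(y)+F(y-hv)).\tag{4.3}$$

Suppose that $\theta+h\Gamma\subset\varepsilon\mathbb B^n$. We apply Lemma A.2 to the functions $f_{\theta+hv}$, $v\in\Gamma$, with $\Delta=ch^m$ from (4.2). They differ by $O(h)$ on $\mathcal Q$, so part (a) applies with $h=K^{-1/2}$. By (4.3), part (b) applies with $h=K^{-1/(m+2)}$. For large $K$, uniformly in $\theta$, we obtain respectively
$$\max_{v\in\Gamma}\mathrm{err}_K(f_{\theta+hv})\ge c'K^{-m/2},\qquad\max_{v\in\Gamma}\mathrm{reg}_K(f_{\theta+hv})\ge c'K^{2/(m+2)}.\tag{4.4}$$

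Let $\Theta_N$ be the set of $\theta\in\varepsilon\mathbb B^n$ with $\mathrm{err}_K(f_\theta)<c'K^{-m/2}$ for all $K\ge N$. It is measurable by the continuity statement in Lemma A.2. If it had positive measure, continuity of translation in $L^1$ would make $\bigcap_{v\in\Gamma}(\Theta_N-hv)$ non-empty for all small $h$. This contradicts (4.4). Hence $\bigcup_N\Theta_N$ is null. The same argument applies to the regret. ∎

The first bound is attained without knowing the shape of $f$, and with queries drawn in advance.

**Theorem 4.5** (Convergence rate of Algorithm 1(a)). *Let $\hat x_K$ be the output of Algorithm 1(a) for the input $(\hat f_K,\eta_K)$. For every $f$ satisfying Assumptions 1.1 and 1.3 there is $x^\star\in Z_m$ such that*
$$\mathbb E\|\hat x_K-x^\star\|^p=O(K^{-p/2})\quad\text{for all }p\ge1,\qquad\mathrm{err}_K(f)=O(K^{-m/2}).$$

*Proof.* The bound (4.1) holds on an overwhelming event, and $\mathbb E\|\hat f_K-f\|_{C^r}^p=O(K^{-p/2})$ by Proposition 3.2. This proves the first claim. Since $x^\star\in Z_m$, Taylor's theorem and compactness give
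$$f(x)-f^\star\le C\|x-x^\star\|^m\qquad(x\in\mathcal K).\tag{4.5}$$
Take $p=m$. ∎

**Remark 4.6** (On uniformity). No rate faster than $K^{-1/2}$ holds uniformly over bounded analytic classes. To see this, apply Lemma A.2(a) to $K^{-1/2}(x\pm\frac12)^2$ on $[-1,1]$. Our algorithm nearly attains this uniform rate too. Step 4 guarantees $f(\hat x_K)-f^\star\le\eta_K+2\|\hat f_K-f\|_{C^0}$. Hence, for all $K\ge2$,
$$\mathrm{err}_K(f)\le K^{-1/2}\big(\log^2K+C(1+V)\big),$$
with $C$ independent of $f$.

The constant in Theorem 4.5 depends on the selected equation. One further step removes this dependence from the leading term. Let $H$ be the linear map $v\mapsto\nabla^mf(x^\star)[v]$, which takes values in the tensors of order $m-1$. Let $\gamma$ be the least constant with
$$\tfrac1{m!}\nabla^mf(x^\star)[v,\dots,v]\le\gamma\|Hv\|^m\qquad(v\in\mathbb R^n).$$
It is finite because, by symmetry, the left side depends only on $v$ modulo $\ker H$.

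**Lemma 4.7** (A final trust-region step). *Let $R_N=N^{-1/2+1/(4m+4)}$, and suppose that $\|\tilde x-x^\star\|\le R_N$ and $\|\hat H-H\|\le R_N$. Given a tensor $\hat G$ of order $m-1$, let $v$ be the least-norm minimizer of $\|\hat Hv-\hat G\|$ over $R_N\mathbb B^n$. For large $N$, we have $\tilde x-v\in\mathcal K$ and*
$$f(\tilde x-v)-f^\star\le\gamma\big(\|\hat G-\nabla^{m-1}f(\tilde x)\|+CN^{-5/6}\big)^m+CN^{-m/2-1/4}.$$

*Proof.* Put $w=\tilde x-x^\star$. Then $\nabla^{m-1}f(\tilde x)=\hat Hw+O(R_N^2)$. The tensor $\hat Hv$ is the projection of $\hat G$ onto the convex set $\hat H(R_N\mathbb B^n)$, which contains $\hat Hw$. Hence $\|\hat H(w-v)\|\le\|\hat G-\hat Hw\|$, and
$$\|H(w-v)\|\le\|\hat G-\nabla^{m-1}f(\tilde x)\|+CR_N^2.$$
As $\|w-v\|\le2R_N$, the new point is feasible for large $N$. Taylor's theorem bounds its error by $\gamma\|H(w-v)\|^m+CR_N^{m+1}$. Finally, $R_N^2\le N^{-5/6}$ and $R_N^{m+1}=N^{-m/2-1/4}$. ∎

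In the algorithms below, if a step is undefined, infeasible or over budget, we use a fixed point of $\mathcal K$ instead.

**Theorem 4.8** (Leading constant for $m=2$). *There is an algorithm, using only imaginary parts, such that every $f$ of order $2$ satisfying Assumptions 1.1 and 1.3 has*
$$\limsup_{K\to\infty}K\,\mathrm{err}_K(f)\le\frac{n^2\sigma_\xi}{\tau\delta^2}.$$
*Here $\tau$ is the smallest non-zero eigenvalue of $\nabla^2f(x^\star)$, with $x^\star$ from Theorem 4.5.*

*Proof.* In this case $\gamma=1/(2\tau)$. Spend $\lceil K/\log K\rceil$ calls as in Theorem 4.5. Let $\tilde x$ be the output and $\hat H$ the Hessian of the model at $\tilde x$. By Propositions 3.2 and 4.2, the hypotheses of Lemma 4.7 with $N=K$ hold on an overwhelming event.

Spend $N'=(1+o(1))K/n$ further calls on each coordinate vector $e_j$ to form
$$\hat G_j=\frac2{N'\delta}\sum_{k=1}^{N'}\sin\Big(\frac{2\pi k}{N'}\Big)\Big(\Im f\big(\tilde x+\delta e^{2\pi ik/N'}e_j\big)+\xi_{j,k}\Big).$$
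By discrete orthogonality, the bias for $\partial_jf(\tilde x)$ involves only Taylor coefficients of degree at least $N'-1$. It is exponentially small, because $f$ is uniformly bounded on discs of a radius slightly larger than $\delta$. The conditional variance is at most $2\sigma_\xi/(N'\delta^2)$. Thus
$$\mathbb E\|\hat G-\nabla f(\tilde x)\|^2\le(2+o(1))\,n^2\sigma_\xi/(\delta^2K),$$
and Lemma 4.7 concludes the proof. ∎

This has the form of the noise term obtained in [Jon21, Section 4.3] for strongly convex quadratics. Here it holds for global non-convex optimization with a possibly singular Hessian.

## 5 Real queries and online optimization

In Sections 5 and 6 we take $\mathcal K=[-1,1]^n$. Define
$$a_K=K^{-m/2}(\log K)^{m(m-1)},\qquad b_K=K^{2/(m+2)}(\log K)^{m(m-2)/(m+2)}.$$

### 5.1 The price of staying real

**Theorem 5.1** (Bound from below for real queries). *Let $m\ge2$ be even. For every real algorithm there is a convex $f$ of order $m$, satisfying Assumptions 1.1 and 1.3 with $\mathcal D=\mathbb R^n$ and $\bar\delta=1$, such that $\limsup_K\mathrm{err}_K(f)/a_K>0$. There is also such an $f$ with $\limsup_K\mathrm{reg}_K(f)/b_K>0$.*

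*Proof.* We treat $n=1$. For $n>1$, add $\sum_{j\ge2}x_j^m$ to all functions below. Constants in this proof depend only on $m$ and $\sigma_\xi$.

*A Baire space.* Consider the functions $f(z)=z^m+h(z)$, where $h$ is holomorphic on the strip $|\Im z|<1$, real on $\mathbb R$, and $\sup|h|<1/2$. Cauchy's estimates give $|h^{(j)}|\le j!/2$ on $\mathbb R$. Hence $m!/2\le f^{(m)}\le3m!/2$, and $f^{(m-1)}$ has one real zero $\theta$, with $|\theta|\le1/4$.

Let $\mathcal F$ consist of those $f$ for which $f'(\theta)=\dots=f^{(m-1)}(\theta)=0$. We use the uniform distance on the strip. Then $\mathcal F$ is a non-empty, relatively closed subset of an open ball in a Banach space, so it is a Baire space. By Taylor's theorem, each $f\in\mathcal F$ is convex and of order $m$, with
$$F(x):=f(x)-f(\theta)\ge\tfrac12|x-\theta|^m,\qquad|f^{(j)}(\theta+t)|\le C|t|^{m-j}\quad(1\le j<m).$$

*Moving the minimizer.* For $1\le j<m$, triangular elimination gives a real combination $S_j$ of $\sin^jy,\dots,\sin^{m-1}y$ with $S_j(y)=y^j/j!+O(y^m)$. It satisfies $|S_j(y)|\le C\min\{1,|y|\}^j$ on $\mathbb R$ and $|S_j(y)|\le Ce^{m|\Im y|}$ on $\mathbb C$. For large $K$, put $\omega=(\log K)/(2m(m+2))$. For $0<t\le1/\omega$, define
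$$\tilde f(z)=f(z)-\sum_{j=1}^{m-1}f^{(j)}(\theta+t)\,\omega^{-j}S_j\big(\omega(z-\theta-t)\big).$$
The derivatives of $\tilde f$ of orders $1,\dots,m-1$ vanish at $\theta+t$. On the strip, $|\tilde f-f|\le CtK^{1/(2m+4)}$. Both choices of $t$ below make this tend to zero, so $\tilde f\in\mathcal F$ eventually and $\tilde f\to f$.

Write $\tilde F=\tilde f-\tilde f(\theta+t)$. Then $F+\tilde F\ge\Delta:=(t/2)^m$. For real $x$, let
$$s=\max\{t,\min\{|x-\theta-t|,1/\omega\}\}.$$
We have $|\tilde f-f|\le Cts^{m-1}$, $s\le1/\omega$ and $s^m\le C(F+\tilde F)$. Therefore, on $\mathbb R$,
$$(\tilde f-f)^2\le Ct^2\omega^{-2(m-1)},\qquad(\tilde f-f)^2\le Ct^2\omega^{-(m-2)}(F+\tilde F).$$

*Testing.* For $t=\omega^{m-1}K^{-1/2}$, Lemma A.2(a) shows that $f$ or $\tilde f$ has error at least $ca_K$. For $t=(\omega^{m-2}/K)^{1/(m+2)}$, Lemma A.2(b) shows that one of them has regret at least $cb_K$. It follows that the closed sets
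$$\{f\in\mathcal F:\mathrm{err}_K(f)\le\tfrac c2a_K\text{ for all }K\ge N\}$$
have empty interior. By Baire's theorem they do not cover $\mathcal F$. The same holds for the regret. ∎

Together with Theorem 4.5, this proves that complex queries are strictly more informative than real ones. The gap is present for strongly convex functions, where $m=2$, and it widens with $m$.

### 5.2 Matching convergence rates

We need a preliminary model and a local differentiation rule. The model uses hard thresholding, as in [DJ94].

**Lemma 5.2** (Real function estimation). *There is a polynomial estimator $\check f_K$, based on $K$ real queries, such that for every $f\in C^\infty(\mathcal D)$, every $r$ and every $\beta\in(0,1)$, the event $\|\check f_K-f\|_{C^r}\le K^{-1/2+\beta}$ is overwhelming.*

*Proof.* Let $\phi_\alpha$ be the tensor Chebyshev polynomials, orthonormal for the product arcsine law on $\mathcal K$. They satisfy $|\phi_\alpha|\le2^{n/2}$, and Markov's polynomial inequality gives $\|\phi_\alpha\|_{C^r}\le C(1+|\alpha|)^{2r}$. The coefficients in $f=\sum c_\alpha\phi_\alpha$ decay faster than any power of $|\alpha|$, since $f(\cos\vartheta_1,\dots,\cos\vartheta_n)$ is smooth and periodic.

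Sample from the arcsine law and estimate each $c_\alpha$ with $|\alpha|\le K$ by a clipped mean $\hat c_\alpha$. By Lemma A.1 and a union bound, all errors are at most $t=K^{-1/2}\log^2K$ on an overwhelming event. Keep the terms with $|\hat c_\alpha|>2t$. On this event, the resulting error in each of these coefficients is at most
$$\min\{|c_\alpha|,3t\}\le|c_\alpha|^\beta(3t)^{1-\beta}.$$
Summing against $\|\phi_\alpha\|_{C^r}$ gives $O(t^{1-\beta})$. The terms with $|\alpha|>K$ contribute $O(1/K)$. Both are $o(K^{-1/2+\beta})$. ∎

**Lemma 5.3** (A localized differentiation rule). *For every odd $L\ge m$ there are a probability measure $\lambda$ on $[-1,1]$ and a function $\kappa$ with $|\kappa|\le C_mL^{m-1}$ such that*
$$\int|t|^m\,\mathrm d\lambda\le L^{-m},\qquad p^{(m-1)}(0)=\int p\,\kappa\,\mathrm d\lambda\quad\text{whenever }\deg p\le L.$$

*Proof.* By Bernstein's growth inequality, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$.

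Define a polynomial $q$ of degree $L-1$ by $q(\sin\vartheta)=\sin(L\vartheta)/(L\sin\vartheta)$. Then $q(0)=1$ and $|q(t)|\le\min\{1,1/(L|t|)\}$ on $[-1,1]$. Hence $|q|\le e$ on $|z|\le1/L$, and the Schwarz lemma gives $|q|\ge1/2$ on $|z|\le1/(8L)$.

Suppose that $\deg p\le L$ and $|p(t)|\le(1+L|t|)^m$ on $[-1,1]$. Then $pq^m$ has degree at most $(m+1)L$ and is bounded there by $2^m$. Consequently $|p|\le4^me^{(m+1)/8}$ on $|z|\le1/(8L)$, and Cauchy's estimate gives $|p^{(m-1)}(0)|\le C_mL^{m-1}$.

By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p^{(m-1)}(0)$ is represented by a signed measure $\mu$ with $\int(1+L|t|)^m\,\mathrm d|\mu|\le C_mL^{m-1}$. Complete $|\mu|/(C_mL^{m-1})$ to a probability measure $\lambda$ by an atom at $0$, and take $\kappa=\mathrm d\mu/\mathrm d\lambda$. ∎

**Theorem 5.4** (Convergence rate and regret with real queries). *There is a real algorithm with $\mathrm{err}_K(f)=O(a_K)$, and a real algorithm with $\mathrm{reg}_K(f)=O(b_K)$, for every $f$ satisfying Assumptions 1.1 and 1.3. Neither algorithm knows $m$.*

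*Proof.* We first analyse two stages with budgets $N_1\le N_2\le N_1(\log N_1)^{O(1)}$.

*Stage 1.* Run Algorithm 1(a) on $\check f_{N_1}$ with $\eta=N_1^{-1/4}$. Call the output $\tilde x$, and let $\hat H$ be the map $v\mapsto\nabla^{\hat m}\check f_{N_1}(\tilde x)[v]$. Use Lemma 5.2 with $\beta=1/(8m+8)$, together with Proposition 4.2. Except with probability $O(e^{-c\log^2N_1})$, we have $\hat m=m$ and the hypotheses of Lemma 4.7 hold with $N=N_2$. We condition on such an outcome.

*Stage 2.* By polarization, a symmetric tensor of order $m-1$ is a linear function of its diagonal values at finitely many fixed unit vectors $w$. Split the $N_2$ calls equally among these vectors. Let $s=\frac12\min\{\delta,\operatorname{dist}(\tilde x,\partial\mathcal K)\}$, which is bounded away from zero. Let $L$ be the least odd integer above $\max\{m,\log_2N_2\}$.

The function $t\mapsto f(\tilde x+stw)$ is holomorphic and uniformly bounded on $|t|\le2$. Its Taylor polynomial of degree $L$ therefore has error $O(1/N_2)$ on $[-1,1]$. Query $\tilde x+stw\in\mathcal K$ with $t\sim\lambda$ from Lemma 5.3, and average the clipped answers with weights $s^{1-m}\kappa(t)$. The quantity targeted by this mean is within $O(L^{m-1}/N_2)$ of $\nabla^{m-1}f(\tilde x)[w,\dots,w]$. By Lemma A.1, the resulting tensor satisfies
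$$\mathbb E\|\hat G-\nabla^{m-1}f(\tilde x)\|^m=O\big(L^{m(m-1)}N_2^{-m/2}\big).$$
Lemma 4.7 now produces a point with expected error $O(a_{N_2})$. By (4.5), each query of Stage 2 has expected regret
$$O\Big(R_{N_2}^m+\int|t|^m\,\mathrm d\lambda\Big)=O\big((\log N_2)^{-m}\big).$$

*Optimization error.* Take $N_1=N_2=\lfloor K/2\rfloor$.

*Regret.* First run Stage 1 with $N_0=\lceil\exp((\log K)^{2/3})\rceil$ calls, only to estimate $m$. The estimate is wrong with probability $O(e^{-c(\log K)^{4/3}})=O(1/K)$. Using it in place of $m$, run both stages with
$$N_1=\lceil K^{2/(m+2)}\rceil,\qquad N_2=\lceil b_K(\log K)^m\rceil,$$
and query the resulting point for the remaining rounds. The failure events contribute $O(1)$, so
$$\mathrm{reg}_K(f)=O\big(N_0+N_1+N_2(\log K)^{-m}+Ka_{N_2}\big).$$
The first three terms are $O(b_K)$. The last is of order $Kb_K^{-m/2}(\log K)^{m(m-2)/2}=b_K$. ∎

In particular, every objective covered by the theorem has regret $O(\sqrt K)$, with no logarithmic factor. For quartic minima the regret is $O(K^{1/3}\log^{4/3}K)$.

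## 6 Discussion

### 6.1 On the necessity of quasianalyticity

Let $M=(M_k)_{k\ge0}$ be non-decreasing and log-convex, with $M_0=1$. The ***Denjoy–Carleman class*** $C^M$ consists of the smooth functions that satisfy $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ on each compact set, for some $C$. The choice $M_k=1$ gives the analytic functions. The class is ***quasianalytic*** if its members are determined, on connected domains, by their Taylor series at one point. By the Denjoy–Carleman theorem, this holds exactly when
$$\sum_{k\ge1}\ell_k=\infty,\qquad\ell_k=\frac{M_{k-1}}{kM_k}.$$

Minimizing $\check f_K$ gives the error $O(K^{-1/2+\beta})$ for every smooth $f$ and every $\beta>0$. Quasianalyticity decides whether this exponent can be improved.

**Theorem 6.1** (Dichotomy for smooth objectives).

1. *One real algorithm, independent of $M$, achieves $\mathrm{err}_K(f)=O(K^{-m/2+\beta})$ for all $\beta>0$, whenever $f$ is non-constant, satisfies Assumption 1.3 and lies in a quasianalytic class $C^M$.*
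2. *If $C^M$ is not quasianalytic, then for every real algorithm and every positive sequence $\epsilon_K=o(K^{-1/2})$ there is a convex $f\in C^M((-2,2)^n)$, satisfying Assumption 1.3, with $\mathrm{err}_K(f)>\epsilon_K$ for infinitely many $K$.*

*Proof.* (1) Consider the union over $j\ge0$ of the classes defined by the shifted sequences $(M_{k+j}/M_j)_k$. It is quasianalytic, contains the analytic functions, and is closed under sums, products, differentiation, composition and implicit functions [BM04, Sections 3–4]. These are the only properties of analytic functions used for the finiteness of $m$, in Lemma 4.1 and in Proposition 4.2. Run Algorithm 1(a) on $\check f_K$ with $\eta=K^{-1/4}$, and combine Lemma 5.2 with (4.1) and (4.5).

(2) We treat $n=1$. In higher dimensions, add $\sum_{j\ge2}x_j^2$. Let $E$ be the Banach space of smooth functions on $[-2,2]$ with finite norm $\sup_k\|f^{(k)}\|_\infty/(k!M_k)$.

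For any summable sequence $s_0\ge s_1\ge\dots>0$ there is a smooth probability density $u$ supported in $[0,\sum s_k]$ with $|u^{(k)}|\le2^k/(s_0\cdots s_k)$ [Hör90, Theorem 1.3.5]. Take $s_0=\varepsilon$ and $s_k=\min\{\varepsilon,2\ell_k\}$. Then $|u^{(k)}|\le C_\varepsilon k!M_k$, and the support shrinks to a point as $\varepsilon\downarrow0$. Translating and integrating twice gives, for any $a<b$ in $(-2,2)$, a convex non-decreasing function in $E$ that vanishes on $[-2,a]$ and is positive at $b$. Reflection gives non-increasing counterparts.

Fix a convex $f_0\ge0$ in $E$ that vanishes near $0$ and is positive at $\pm1$. Let $\mathcal G$ be the set of convex $f\in E$ with $f\ge f_0$ that vanish on an interval of positive length. Let $\mathcal F$ be its closure in $E$. Every $f\in\mathcal F$ is convex, has minimum zero and satisfies Assumption 1.3.

Suppose that $f\in\mathcal G$ vanishes on $[a,b]$. Choose a convex non-decreasing $\varphi_+\ge0$ in $E$ that vanishes on the first quarter of $[a,b]$ and is positive at its midpoint. Choose a non-increasing $\varphi_-$ in the same way for the last quarter. Then $\varphi_++\varphi_-$ is bounded away from zero. The functions $f_\pm=f+K^{-1/2}\varphi_\pm$ lie in $\mathcal G$ and converge to $f$. By Lemma A.2(a), one of them has error at least $c_fK^{-1/2}$, which exceeds $\epsilon_K$ for large $K$.

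Since $\mathcal G$ is dense in $\mathcal F$, each closed set $\{f\in\mathcal F:\mathrm{err}_K(f)\le\epsilon_K\text{ for all }K\ge N\}$ has empty interior. Baire's theorem concludes the proof. ∎

### 6.2 Future work

On an overwhelming event, the searches in Algorithm 1 stop at indices that do not depend on $K$. We have no useful bound on these indices, and each trial requires global minimization over the model. Replacing the enumeration by numerical deflation could give a practical method in low dimension. It also remains open to find the exact rate of each function when its minimizers lie on the boundary, where Theorem 4.3 need not be sharp.

### 6.3 Conclusion

For a fixed analytic objective with interior minimizers, the order of the flattest global minimum determines the optimal exponents of both the optimization error and the regret. Convexity plays no role in these exponents. Complex queries remove a logarithmic factor that real algorithms cannot avoid. Among Denjoy–Carleman classes, fast rates persist exactly as far as the identity theorem does.

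## Appendix

### A Auxiliary results

Both lemmas use standard arguments.

**Lemma A.1** (Clipped means). *Let $u_1,\dots,u_K$ be copies of $u$, each drawn independently of the past. Let $y_k=\varphi(u_k)+\xi_k$, with noise as in Assumption 1.2, and put $V=\sigma_\xi+\sup\varphi^2$. If $|\kappa|\le1$, then*
$$\mathbb E\exp\Big(\sqrt K\,\Big|\frac1K\sum_{k=1}^K\kappa(u_k)[y_k]_K-\mathbb E[\kappa(u)\varphi(u)]\Big|\Big)\le2e^{2V}.$$

*Proof.* Set $X_k=\kappa(u_k)[y_k]_K/\sqrt K$ and $\mu=\mathbb E[\kappa\varphi]/\sqrt K$. Then $|X_k|\le1$. Given the past, $X_k$ has second moment at most $V/K$. Its conditional mean is within $V/K$ of $\mu$, because $|y-[y]_K|\le y^2/\sqrt K$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the conditional expectation of $e^{\pm(X_k-\mu)}$ is at most $e^{2V/K}$. Iterate over $k$ and add the two signs. ∎

Part (b) of the next lemma charges information to regret, an idea used for quadratic optima in [BR12].

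**Lemma A.2** (Testing bound). *Consider Gaussian noise and an algorithm with queries in $\mathcal Q\supseteq\mathcal K$. Let $f_1,\dots,f_N$ be objectives whose gaps $F_j=f_j-\min_{\mathcal K}f_j$ satisfy $\sum_jF_j\ge\Delta>0$ on $\mathcal K$. For each $\Lambda$ there is $c=c(N,\Lambda,\sigma_\xi)>0$ such that:*

*(a) if $K|f_j-f_1|^2\le\Lambda$ on $\mathcal Q$ for all $j$, then $\max_j\mathrm{err}_K(f_j)\ge c\Delta$;*

*(b) if the algorithm is real and $K\Delta(f_j-f_1)^2\le\Lambda\sum_lF_l$ on $\mathcal K$ for all $j$, then $\max_j\mathrm{reg}_K(f_j)\ge cK\Delta$.*

*Moreover, for fixed $K$, both criteria are continuous under uniform convergence of the objective on $\mathcal Q$.*

*Proof.* Let $\mathbb P_j$ be the law of the transcript under $f_j$. The chain rule gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_j)\le\frac1{2\sigma_\xi}\,\mathbb E_1\sum_k|f_j(z_k)-f_1(z_k)|^2.$$
Together with Pinsker's inequality, this proves continuity.

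In (a), the divergence is at most $\Lambda/(2\sigma_\xi)$, and the events $E_j=\{F_j(\hat x_K)\ge\Delta/N\}$ cover the sample space.

In (b), let $S$ be the first time at which $\sum_{k\le S}F_j(x_k)\ge K\Delta/N$ for some $j$. Then $S\le K$. Stop the transcript after the query $x_S$ and before its answer, and let $\mathbb P_j$ now denote the stopped law. Since $\sum_{k<S}\sum_lF_l(x_k)\le K\Delta$, the divergence is again at most $\Lambda/(2\sigma_\xi)$. Let $E_j$ be the event that the $j$th sum has reached the threshold at time $S$. These events also cover the sample space.

In either case, some $j$ has $\mathbb P_1(E_j)\ge1/N$. Data processing gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_j)\ge\mathbb P_1(E_j)\log\frac1{\mathbb P_j(E_j)}-\log2.$$
Hence $\mathbb P_j(E_j)\ge2^{-N}e^{-N\Lambda/(2\sigma_\xi)}$, and both claims follow. ∎
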